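# EXACT MINIMAX RISKS AND MAXIMUM LIKELIHOOD ESTIMATION FOR LOCATION-SCALE MIXTURES OF NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We consider the estimation of a location-scale mixture of normal densities whose mixing distribution is an arbitrary probability measure on a rectangle $[-a,a]\times[\underline\sigma,\bar\sigma]$. The minimax risk is shown to be asymptotic to $(\log n)/(4\tau n)$ for squared Hellinger loss and to $(\log n)/(2\tau n)$ for Kullback-Leibler loss. The constant $\tau$ depends only on $\bar\sigma/\underline\sigma$ and is determined by a linear integral equation. For pure scale mixtures both risks are halved. The maximum likelihood estimator (MLE) attains the Kullback-Leibler constant, and it attains the Hellinger constant after a correction of its extreme tails. At a fixed mixture whose mixing density is bounded away from zero, the losses of the uncorrected MLE, multiplied by $n/\log n$, converge in probability to strictly smaller constants, which are given by elliptic integrals.

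*Key words and phrases.* Exact constant, Hellinger distance, maximum likelihood, minimax risk, mixture of normals, potential theory.

**1. Introduction.** Normal mixtures in which the components have their own means and their own variances are a standard model for heterogeneous data. If the variances are confined to a compact subinterval of $(0,\infty)$, the model is infinite dimensional, but the density can be estimated almost as well as a parameter. Ghosal and van der Vaart (2001) made this precise. For their most general model, in which location and scale have an arbitrary joint distribution on a rectangle, their Theorem 4.1 bounds the squared Hellinger loss of the MLE by a multiple of $(\log n)^3/n$. They left the optimal rate open.

Most later work concerns location mixtures with a known scale. For sub-Gaussian mixing distributions, Zhang (2009) obtained the upper bound $(\log n)^2/n$ and Kim (2014) the lower bound $(\log n)/n$. The MLE is now known to attain the latter order. Wang and Li (2026) prove the corresponding result in every dimension, and attribute the univariate case to Hundrieser and Manole (2026). For compactly supported mixing distributions, Chen and Wu (2026) showed that the minimax order is $(\log n)/(n\log\log n)$, matching a lower bound of Polyanskiy and Wu (2021). Entropy bounds for scale mixtures with a wide range of scales are given by Han, Shetty and Shkrob (2026).

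A location-scale mixture can be rewritten as a sub-Gaussian location mixture with the smallest permitted scale, a device used by Saha and Guntuboyina (2020). The results above therefore yield an estimator with squared Hellinger risk $O((\log n)/n)$ in the location-scale model. This is the best earlier bound of which we know. Since it comes from a larger model, it gives neither a lower bound nor the value of the constant.

In this article we determine the minimax risk of the location-scale model up to a factor $1+o(1)$, for both Hellinger and Kullback-Leibler loss (Theorem 4.1). The model behaves like a regular parametric model of dimension $(\log n)/\tau$, where $\tau$ is defined by (2.7) and (2.8). The range of the locations does not affect the constant, even if it grows like $o(\sqrt{\log n})$, but the constant is halved when the locations are all zero. The MLE is asymptotically minimax for Kullback-Leibler loss, and a tail-corrected MLE is asymptotically minimax for Hellinger loss. We also find the exact limit of the loss of the MLE at a fixed density, as in the setting of Ghosal and van der Vaart (2001), when the mixing density is bounded below (Theorem 5.1). Thus the exponent $3/2$ in their Hellinger rate $(\log n)^{3/2}/\sqrt n$ can be replaced by $1/2$ and by nothing smaller.

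Entropy bounds do not retain constants, so we count the estimable directions near a given mixture directly. The count depends on the mixture, and it is largest for mixing distributions that give the larger variances weights which are negative powers of $n$. Finding the best powers is a free boundary problem, and its solution is the main new step. Several of our tools are classical. The connection between linear approximation of analytic functions and potential theory goes back to Erokhin, Widom (1972) and Fisher and Micchelli (1980); see Saff and Totik (1997) for weighted problems. Interpolation by means of the $\bar\partial$-equation is as in Berndtsson and Ortega-Cerdà (1995). The use of convexity to replace the log likelihood by a bounded criterion follows van de Geer (1996).

Two limitations should be noted. For the uncorrected MLE we determine the maximal Hellinger risk only up to a factor $4/3$. We do not treat posterior distributions.

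Section 2 defines the constant and collects the tools. Section 3 gives matching upper and lower bounds on the local dimension. The minimax theorem is proved in Section 4 and the theorem for a fixed density in Section 5. Section 6 contains some consequences, and the Appendix contains auxiliary facts on harmonic functions.

**2. Notation and preliminaries.** Let $X_1,\dots,X_n$ be independent with density $p$ and law $P$, and let $P_n$ be their empirical measure. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\|\cdot\|$ for the norm of $L_2(P)$, and $L=\log n$. Fix $0<\underline\sigma<\bar\sigma<\infty$. The model $\mathcal P$ consists of the densities

$$p_H(x)=\int\phi_\sigma(x-z)\,dH(z,\sigma),\tag{2.1}$$

where $H$ is a probability measure on $[-a,a]\times[\underline\sigma,\bar\sigma]$. We treat two cases together:

- scale mixtures, for which $a=0$ and we set $\nu=1$;
- location-scale mixtures, for which $a=a_n$ is bounded away from zero, $a_n=o(\sqrt L)$, and we set $\nu=2$.

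The losses are $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $K(p,q)=\int p\log(p/q)$. The MLE $\hat p$ is any measurable maximizer of the likelihood over $\mathcal P$. Throughout, $n$ is large. Constants implied by $\lesssim$ and $\asymp$, and all $o(\cdot)$ and $o_P(\cdot)$ terms, are uniform over the densities chosen from $\mathcal P$.

Put $y=x^2/2$, $\lambda=\sigma^{-2}$ and $b=\lambda z$, so that

$$\phi_\sigma(x-z)=\kappa(\lambda,b)e^{-\lambda y+bx},\qquad \kappa(\lambda,b)=(\lambda/2\pi)^{1/2}e^{-b^2/(2\lambda)}.\tag{2.2}$$

The precision $\lambda$ ranges over an interval $J=[\lambda_1,\lambda_2]$, and we set $\rho=\lambda_2/\lambda_1=\bar\sigma^2/\underline\sigma^2$. For $p\in\mathcal P$, the function $-(\log p)'(x)$ is a weighted average of $\lambda(x-z)$. Hence

$$|(\log p)'(x)|\le\lambda_2(|x|+a),\qquad -(\log p)'(x)/x\ge\lambda_1/2\quad\text{if }|x|>2a.\tag{2.3}$$

From (2.1) we also have

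$$e^{-\lambda_2(|x|+a)^2/2}\lesssim p(x)\lesssim e^{-\lambda_1(|x|-a)_+^2/2}.\tag{2.4}$$

Integration of (2.3) gives, for $x'\ge x\ge2a+1$,

$$p(x)\asymp xP(x,\infty),\qquad P(x',\infty)\le P(x,\infty)e^{-\lambda_1(x'^2-x^2)/4},\tag{2.5}$$

and similarly in the left tail.

We now define the constant. Periodic functions have period $2\pi$, $\langle f\rangle$ is the mean of $f$ over a period, and $k\star f(\omega)=\langle k(\omega-\cdot)f\rangle$. For $\tau>0$ and $\omega=\theta+it$ in the strip $|t|<\tau$, let

$$k(\omega)=\sum_{j\in\mathbb Z}\frac{e^{ij\omega}}{\cosh j\tau}=\frac\pi\tau\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi j)}{2\tau}.\tag{2.6}$$

The two series agree by Poisson summation. We have $\langle k\rangle=1$ and $\operatorname{Re}k>0$ in the strip. On the edges, $k$ has simple poles at $\pm i\tau+2\pi\mathbb Z$ and is purely imaginary elsewhere. If $f$ is real, even, periodic and Lipschitz, its Fourier series converges absolutely. Then $k\star f(\omega)=\sum_j\hat f_j\cos(j\omega)/\cosh(j\tau)$ is holomorphic in the strip, is continuous on its closure, and has real part $f(\theta)$ on both edges.

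Let $T\theta=(\pi+\theta)/2$ for $0\le\theta\le2\pi$. If $h$ is even and periodic, then $h\circ T$ extends to an even periodic function. The equation

$$h=k+\tfrac12\,k\star(h\circ T)\tag{2.7}$$

has a unique continuous, even, periodic solution, because its right side is a contraction with factor $1/2$ in the supremum norm. We choose $\tau$ so that

$$h(0)/h(\pi)=\rho.\tag{2.8}$$

Write $\mathcal R=\{0<\theta<\pi,\ |t|<\tau\}$. Let $\mathcal E_s=\{\cos\omega:|t|<s\}$, an ellipse with foci $\pm1$, and let $\mathcal E=\mathcal E_\tau$. The following lemma is proved in the Appendix.

**LEMMA 2.1.** *Equation (2.8) has a solution $\tau>0$. For every $\tau$, we have $\operatorname{Re}h'<0$ on $\mathcal R$. The formula $\Lambda(\cos\omega)=h(\omega)$ defines a univalent function on $\mathcal E$, which maps $[-1,1]$ increasingly onto $[h(\pi),h(0)]$.*

Our proofs apply to any solution of (2.8), so Theorem 4.1 will show that there is only one. Rescaling the observations does not change the losses, and we assume from now on that $\lambda_1=h(\pi)$ and $\lambda_2=h(0)$. By (2.7),

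$$2\operatorname{Re}h(\theta+i\tau)=h(T\theta),\qquad0<\theta<2\pi.\tag{2.9}$$

We use the following known results.

(A) [Bousquet (2002).] Let $Z=\sup_g|(P_n-P)g|$ over a separable class with $|g|\le c$ and $Pg^2\le s^2$. For $\delta,t>0$, with probability at least $1-e^{-t}$,
$$Z\le(1+\delta)EZ+s\sqrt{2t/n}+C_\delta\,ct/n.$$

(B) [Symmetrization and Ledoux and Talagrand (1991), Theorem 4.12.] Let $P_n^\circ g=n^{-1}\sum\epsilon_ig(X_i)$, with independent random signs $\epsilon_i$. If $\chi$ is $c$-Lipschitz and $\chi(0)=0$, then $E\sup_g|(P_n-P)\chi(g)|\le4cE\sup_g|P_n^\circ g|$.

(C) [Hörmander (1990), Theorem 4.4.2.] If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial u=f$ has a solution with $\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\varphi}$.

(D) [The van Trees inequality; Gill and Levit (1995).] In a regular one-parameter model with Fisher information at most $I$, the Bayes quadratic risk for the prior density $\varepsilon^{-1}\cos^2(\pi t/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$ is at least $(I+\pi^2/\varepsilon^2)^{-1}$.

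The Riesz measure of a subharmonic function $U$ is $\Delta U/(2\pi)$. Finally, if the distribution functions of two measures $\mu,\mu'$ on a compact interval differ by at most $C$, integration by parts gives

$$\Big|\int\ell\,d(\mu-\mu')\Big|\le C\big(\sup|\ell|+\text{total variation of }\ell\big).\tag{2.10}$$

**3. Dimension estimates.** We show that the largest number of directions in which an element of $\mathcal P$ can be moved by a distance $n^{-\beta}$ is about $\nu\beta L/\tau$, for $\beta$ near $1/2$.

**3.1. Upper bounds.** The first theorem applies at every density of the model.

**THEOREM 3.1.** *Fix $\beta>1/2$ and $\delta>0$, and let $n$ be large. Let $p\in\mathcal P$, and let $B\ni0$ be a compact interval on which $p\ge1/n$. There is a linear space $\mathcal V$ of dimension at most $\nu\beta L/\tau$ such that, for every $q\in\mathcal P$ with $q\le2p$ on $B$, some $v\in\mathcal V$ satisfies*

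$$|q-v|\le n^{-\beta+\delta}\sqrt p\quad\text{on }B.\tag{3.1}$$

The idea is to interpolate $e^{-\lambda y}$ in $\lambda$, at nodes adapted to $p$. Relation (2.9) ensures that the number of nodes has a bound free of $p$.

PROOF. Put $N=\beta L$ and $y_*=\max_Bx^2/2$. By (2.4), $y_*\lesssim L$. For $q=p_H$ let $\bar q(y)=\int e^{-\lambda y}dH$, and define $\bar p$ in the same way. Since $a=o(\sqrt L)$, (2.2) gives $q(x)=n^{o(1)}\bar q(y)$ and $p(x)=n^{o(1)}\bar p(y)$ on $B$. In particular, $-\log\bar p\le2N$ on $[0,y_*]$. Define

$$w(s)=\max_{0\le y\le y_*}\{-\log\bar p(y)-sy\},\qquad s\in\mathbb R.$$

This function is nonnegative, convex, nonincreasing and $y_*$-Lipschitz, and $w(0)\le2N$. For $s\in\mathbb R$, $\zeta\in\mathbb C$ and $0\le y\le y_*$, the definition gives

$$w(s)-N\le\tfrac12w(2s),\qquad|e^{-\zeta y}|\le e^{w(2\operatorname{Re}\zeta)/2}\sqrt{\bar p(y)}.\tag{3.2}$$

Rounding $y$ down to an integer shows that $e^{w(\lambda)}\le e^{\lambda_2}\sum_{0\le j\le y_*}e^{-\lambda j}/\bar p(j)$ for $\lambda\in J$. Therefore

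$$\int e^{w(\lambda)}dH\le n^{o(1)}\qquad\text{if }p_H\le2p\text{ on }B.\tag{3.3}$$

*The number of nodes.* Let $U_0$ be the harmonic function on $\mathcal E$ with boundary value $\frac12w(h(T\theta))$ at $\cos(\theta+i\tau)$. By (2.7) and $\operatorname{Re}k>0$, the function $2\operatorname{Re}\Lambda$ dominates the harmonic function with boundary values $h\circ T$. Since $w$ is nonincreasing and convex, Jensen's inequality and (3.2) give

$$w(\operatorname{Re}\Lambda)-N\le\tfrac12w(2\operatorname{Re}\Lambda)\le U_0\quad\text{on }\mathcal E.\tag{3.4}$$

Let $U$ be continuous on $\bar{\mathcal E}$ and harmonic on $\mathcal E\setminus[-1,1]$, with $U=U_0$ on $\partial\mathcal E$ and $U=w(\Lambda)-N$ on $[-1,1]$. The left side of (3.4) is subharmonic. By the maximum principle it is at most $U$, and it equals $U$ on $[-1,1]$. Hence $U$ has the sub-mean value property on $[-1,1]$ and is subharmonic on $\mathcal E$. By Lemma A.2, its Riesz measure $\mu$ satisfies

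$$\tau\,\mu[-1,1]=N+\tfrac12\langle w\circ h\circ T\rangle-\langle w\circ h\rangle.\tag{3.5}$$

Now $\frac12\langle w\circ h\circ T\rangle=(2\pi)^{-1}\int_{\pi/2}^{3\pi/2}w(h(\theta))\,d\theta\le\langle w\circ h\rangle$. Thus $\mu[-1,1]\le N/\tau$.

*Interpolation.* Since $U$ is finite, $\mu$ has no atoms. Let $l=\lfloor\mu[-1,1]\rfloor$, choose $\xi_j$ with $\mu[-1,\xi_j]=j$ for $j\le l$, and put $Q(\xi)=\prod_{j\le l}(\xi-\xi_j)$. Let $A$ be holomorphic on $\mathcal E$ with $\operatorname{Re}A(\xi)=U(\xi)-\int\log|\xi-s|\,d\mu(s)$, and put $G=e^AQ$. Fix a small $\varepsilon>0$. By (2.10),

$$\big|\log|G(\xi)|-U(\xi)\big|\le C_\varepsilon\qquad\text{if }\operatorname{dist}(\xi,[-1,1])\ge\varepsilon.\tag{3.6}$$

On $J$ the functions $w/L$ are uniformly bounded and uniformly Lipschitz. The solution of a Dirichlet problem depends continuously on its data in the supremum norm. So the functions $U/L$ and $U_0/L$ range over a relatively compact subset of $C(\bar{\mathcal E})$, and are equicontinuous. Let $\eta(\varepsilon)$ denote quantities, free of $n$ and $p$, that tend to zero with $\varepsilon$. Then (3.6) gives

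$$\log|G|\ge U_0-\eta(\varepsilon)L-C_\varepsilon\quad\text{on }\partial\mathcal E_{\tau-\varepsilon}.$$

Next let $\xi_0\in[-1,1]$, $\lambda=\Lambda(\xi_0)$, $|\xi-\xi_0|\le\varepsilon$ and $\xi^*=\operatorname{Re}\xi+i\varepsilon$. The zeros of $Q$ are real, so $|Q(\xi)|\le|Q(\xi^*)|$. The harmonic function $\operatorname{Re}A$ is $O(L)$ on $\partial\mathcal E_{\tau/2}$, so its gradient is $O(L)$ on $\mathcal E_{\tau/4}$. Applying (3.6) at $\xi^*$, we get

$$\log|G(\xi)|\le w(\lambda)-N+\eta(\varepsilon)L+C_\varepsilon.$$

Hermite's formula for the polynomial interpolation of $e^{-A(\xi)-\Lambda(\xi)y}$ at the $\xi_j$ yields

$$e^{-\Lambda(\xi)y}=\sum_{j\le l}c_j(\xi)e^{-\Lambda(\xi_j)y}+\frac1{2\pi i}\int_{\partial\mathcal E_{\tau-\varepsilon}}\frac{G(\xi)}{G(\xi')}\,\frac{e^{-\Lambda(\xi')y}}{\xi'-\xi}\,d\xi',$$

with holomorphic $c_j$. By (3.2), (3.4) and the two bounds on $G$, the remainder has modulus at most

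$$C_\varepsilon'\,e^{w(\lambda)-N+\eta(\varepsilon)L}\sqrt{\bar p(y)}.\tag{3.7}$$

As $\Lambda$ is univalent, this holds whenever $|\Lambda(\xi)-\lambda|\le\varepsilon'$, for some $\varepsilon'>0$ depending only on $\varepsilon$.

*The locations.* Let $\mathcal V$ be spanned by the functions $e^{-\Lambda(\xi_j)y}$ and, if $\nu=2$, their products with $x$. We have

$$e^{-\lambda y+bx}=\sum_{j\ge0}(2b^2)^j\Big(\frac1{(2j)!}+\frac{bx}{(2j+1)!}\Big)(-\partial_\lambda)^je^{-\lambda y}.$$

Insert the interpolation formula, and apply Cauchy's estimates on discs of radius $\varepsilon'$. Since $j!/(2j)!\le1/j!$, we obtain an element of $\mathcal V$ (after taking real parts) that differs from $e^{-\lambda y+bx}$ on $B$ by at most (3.7) times $(1+|bx|)e^{2b^2/\varepsilon'}$. The last factor is $n^{o(1)}$. Multiply by $\kappa(\lambda,b)$, integrate with respect to $H$, and use (3.3). This proves (3.1) when $\eta(\varepsilon)<\delta$. $\square$

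**3.2. Lower bounds.** The next theorem shows that the constant in Theorem 3.1 is the right one.

**THEOREM 3.2.** *Fix $0<\beta<1/2$. There are $p=p_n\in\mathcal P$, a number $C_n=n^{\beta+o(1)}$, and a linear space $\mathcal S$ of dimension $\nu\beta L/\tau+O(1)$, such that every $f\in\mathcal S$ satisfies*

$$Pf=0,\qquad\|f\|_\infty\le C_n\|f\|,\qquad p(1+f)\in\mathcal P\ \text{ if }\ \|f\|\le1/C_n.\tag{3.8}$$

We need a function $w$ for which the preceding proof loses nothing. It is obtained from an equation adjoint to (2.7). Write $\Omega=\Lambda(\mathcal E)$.

**LEMMA 3.1.** *There are a convex Lipschitz function $w\ge0$ on $\mathbb R$, vanishing on $[\lambda_2,\infty)$, and a continuous subharmonic function $U$ on $\mathbb C$, harmonic on $\Omega\setminus J$, such that*

$$U(\zeta)\le W(\zeta):=\tfrac12w(2\operatorname{Re}\zeta)\ \text{ on }\mathbb C,\qquad U=w-1\ \text{ on }J.$$

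*The restriction $\mu$ to $J$ of the Riesz measure of $U$ has mass $1/\tau$, and $\mu(I)\lesssim|I|^{1/2}$ for all intervals $I$.*

PROOF. Let $\mathcal C$ be the cone of continuous, even, periodic functions that vanish at $0$ and are nondecreasing on $[0,\pi]$. For $g\in\mathcal C$, let $g^\sharp$ equal $g\circ T^{-1}$ on $[\pi/2,3\pi/2]$ and zero on the rest of the period. Then $g^\sharp\in\mathcal C$ and $\langle g^\sharp\rangle=\frac12\langle g\rangle$. By Lemma A.1, the linear map

$$\mathcal Kg=k\star g^\sharp-\frac{(k\star g^\sharp)(0)}{k(0)}\,k$$

preserves $\mathcal C$, and $g_0=k(\cdot-\pi)-k(\pi)k/k(0)$ belongs to $\mathcal C$. Also $\langle\mathcal Kg\rangle\le\frac12\langle g\rangle$ and $0\le\mathcal Kg\le k(0)\langle g\rangle$. Hence $g=\sum_{j\ge0}\mathcal K^jg_0$ converges uniformly and satisfies

$$g=k\star g^\sharp+k(\cdot-\pi)-\alpha k,\qquad g(0)=0,\tag{3.9}$$

for some $\alpha>0$. Thus $g$ is holomorphic in the strip, and $\operatorname{Re}g'>0$ on $\mathcal R$ by Lemma A.1. Moreover $g^\sharp$ is Lipschitz, so $\operatorname{Re}g(\theta-i\tau)=g^\sharp(\theta)$ for $\theta\notin\pi\mathbb Z$.

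Define $w=0$ on $[h(\pi/2),\infty)$, $w'=-g(\pi)$ on $(-\infty,\lambda_1]$, and

$$w'(h(T\theta))=-g(\theta),\qquad0\le\theta\le2\pi.\tag{3.10}$$

The monotonicity of $g$ and $h$ on $[0,\pi]$ shows that $w$ is convex, nonincreasing and Lipschitz.

*Definition of $U$.* Let $F$ be a primitive of $-g(\omega-i\tau)h'(\omega)$ on $\{0<t<\tau\}$. The derivative $F'$ extends continuously to the lower edge, because the poles of $g(\cdot-i\tau)$ at $\pi\mathbb Z$ are cancelled by zeros of $h'$. The function $F$ extends continuously to the upper edge. To see this, write
$$F=-g(\omega-i\tau)h(\omega)+\int g'(\omega-i\tau)h(\omega)\,d\omega$$
and use $g(0)=g'(0)=0$ to cancel the poles of $h$. Since $g$ and $h$ are real on the real axis and even about $0$ and $\pi$, the function $\operatorname{Re}F$ is even in $\theta$ about $0$ and $\pi$, and hence periodic.

By (2.9) and (3.10), on the upper and lower edges respectively,

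$$\partial_\theta\operatorname{Re}F=-\tfrac12g\,(h\circ T)'=\tfrac12(w\circ h\circ T)',\qquad\partial_\theta\operatorname{Re}F=-g^\sharp h'=(w\circ h)'.$$

Normalize $F$ so that $\operatorname{Re}F=\frac12w\circ h\circ T$ on the upper edge. Then $\operatorname{Re}F=w\circ h-c$ on the lower edge, for a constant $c$. Put $U(h(\omega))=\operatorname{Re}F(\omega)$ for $0\le t<\tau$, and $U=W$ outside $\Omega$. By Lemma 2.1 this is well defined. It is continuous, because $\partial\Omega=\{h(\theta+i\tau):0<\theta<2\pi\}$ and the two definitions agree there by (2.9). On $\Omega\setminus J$, $U$ is harmonic, and its partial derivatives in the real and imaginary directions satisfy

$$(\partial_1U-i\partial_2U)(h(\omega))=-g(\omega-i\tau).\tag{3.11}$$

*The inequality $U\le W$.* For $0<\theta<\pi$ and $0<t<\tau$, both $\operatorname{Im}h(\omega)$ and $\operatorname{Im}g(\omega-i\tau)$ are negative, since $\operatorname{Re}h'<0<\operatorname{Re}g'$ on $\mathcal R$. By (3.11) and symmetry, $U$ increases strictly as $\zeta$ moves vertically away from the real axis inside $\Omega$. Such a ray either meets $\partial\Omega$, where $U=W$, or stays in $\Omega$. In the second case its preimage tends to a pole of $h$, so $U$ tends to $\frac12w(h(\pi/2))=0$. As $W$ is nonnegative and constant on vertical lines, $U<W$ in $\Omega$. Taking $\zeta=\lambda_2$ gives $c>0$.

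*Subharmonicity.* Near an interior point of $J$ we have $U(\zeta)\ge w(\operatorname{Re}\zeta)-c$, with equality on $J$. The sub-mean value property therefore holds at such points. Outside $\bar\Omega$, $U=W$ is subharmonic by convexity.

It remains to consider $\partial\Omega$. By (2.9) and Schwarz reflection, $h$ is holomorphic across the upper edge for $0<\theta<2\pi$, with $\operatorname{Re}h'(\theta+i\tau)=\frac14h'(T\theta)\ne0$ if $\theta\ne\pi$. It is injective on this edge, since $\operatorname{Re}h$ is strictly monotone on each half and $\operatorname{Im}h$ has opposite signs on the two halves. Thus $\partial\Omega\setminus\{\lambda_1/2\}$ consists of two analytic arcs. The function $U$ is smooth up to these arcs from either side, and its gradient is continuous across them by (2.9), (3.10) and (3.11). By Green's formula, $\Delta U$ has no mass on the arcs. The three remaining points $\lambda_1/2,\lambda_1,\lambda_2$ are removable, since $U$ is continuous.

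*The measure.* Since $w\circ h=0$ on $[-\pi/2,\pi/2]$, we have $\frac12\langle w\circ h\circ T\rangle=\langle w\circ h\rangle$. Lemma A.2, applied to $U\circ\Lambda$, gives $\mu(J)=c/\tau$. As $F'$ is bounded near the lower edge, $\mu$ is the image under $\theta\mapsto\Lambda(\cos\theta)$ of a measure with bounded density on $[0,\pi]$. Hence $\mu(I)\lesssim|I|^{1/2}$. Finally, divide $w$ and $U$ by $c$. $\square$

The potential $U$ gives a biorthogonal system for a family of exponentials. For large $N$, let $l=\lfloor N/\tau\rfloor-4$, and choose $s_j\in J$ with $N\mu[\lambda_1,s_j]=j$ for $j\le l$. These points are at distance at least $\varepsilon_0\asymp N^{-2}$ from each other and from the endpoints of $J$. Put $\Phi(y)=\min_{s\in J}\{Nw(s)+sy\}$.

**LEMMA 3.2.** *There are a constant $C$ and functions $\gamma_1,\dots,\gamma_l$, vanishing outside $[0,CN]$, such that*

$$\int\gamma_i(y)e^{-s_jy}dy=\delta_{ij}e^{Nw(s_i)},\qquad|\gamma_i(y)|\le N^Ce^{N+\Phi(y)/2}.$$

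PROOF. The function $V(\zeta)=U(\zeta)-\int\log|\zeta-s|\,d\mu(s)$ is subharmonic on $\mathbb C$. On the simply connected domain $\Omega$ it is the real part of a holomorphic function $A$. Fix a smooth function $\chi_0$ with compact support in $\Omega$ that equals one near $J$. By (C) with $\varphi=2NV$, solve $\bar\partial u_i=e^{NA}\bar\partial\chi_0/(\zeta-s_i)$. Then $G_i=\chi_0e^{NA}-(\zeta-s_i)u_i$ is entire, and

$$|G_i(s_i)|=e^{NV(s_i)},\qquad\int_{\mathbb C}|G_i|^2e^{-2NV}(1+|\zeta|)^{-6}\lesssim1.$$

Let $Q_i(\zeta)=\prod_{j\ne i}(\zeta-s_j)$. Apply (2.10) to $N\mu$ and $\sum_{j\ne i}\delta_{s_j}$, with
$$\ell(s)=\log\frac{\max(|\zeta-s|,\varepsilon_0)}{1+|\zeta|}.$$
The supremum norm and total variation of $\ell$ on $J$ are $O(\log N)$, uniformly in $\zeta$. Removing the truncation changes $N\int\ell\,d\mu$ by $O(N\sqrt{\varepsilon_0})=O(1)$. Hence

$$\log|Q_i(\zeta)|\le N(U-V)(\zeta)-5\log(1+|\zeta|)+O(\log N),$$

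with equality up to $O(\log N)$ at $\zeta=s_i$.

It follows that $\Psi_i=G_iQ_i$ satisfies $\int|\Psi_i|^2e^{-2NW}(1+|\zeta|)^4\le N^C$. Use the mean value inequality on discs of radius $1/N$, on which $NW$ varies by $O(1)$. After increasing $C$, we have

$$|\Psi_i(\zeta)|\le N^Ce^{NW(\zeta)}(1+|\zeta|)^{-2},\qquad|\Psi_i(s_i)|\ge N^{-C}e^{Nw(s_i)-N}.$$

The inverse Laplace transform $\gamma(y)$ of $\Psi_i$ may therefore be computed along any line $\operatorname{Re}\zeta=s/2$. This gives $|\gamma(y)|\lesssim N^Ce^{(Nw(s)+sy)/2}$ for every real $s$. Letting $s\to\pm\infty$ shows that $\gamma$ vanishes outside $[0,CN]$. By Fourier inversion, $\Psi_i(\zeta)=\int\gamma(y)e^{-\zeta y}dy$. Take $\gamma_i=e^{Nw(s_i)}\gamma/\Psi_i(s_i)$. $\square$

PROOF OF THEOREM 3.2. Put $N=\beta L$ and $\varepsilon=N^{-3}$. Suppose first that $\nu=2$, and let $b_0=\lambda_1\min(a,1)/2$. For $\alpha=(j,\pm)$, let $H_\alpha$ be the distribution of $(\lambda,b)$ with density proportional to $1/\kappa$ on the square with centre $(s_j,\pm b_0)$ and side $2\varepsilon$. We use squares rather than atoms for the sake of Section 5. The corresponding mixture belongs to $\mathcal P$ and equals

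$$p_\alpha(x)=\kappa_\alpha\chi(x)e^{-s_jy\pm b_0x},\qquad\chi(x)=\frac{\sinh\varepsilon y}{\varepsilon y}\,\frac{\sinh\varepsilon x}{\varepsilon x},\qquad\kappa_\alpha\asymp1.$$

Let $\pi_\alpha=N^{-8}e^{-Nw(s_j)}$ and $p=\sum\pi_\alpha p_\alpha+(1-\sum\pi_\alpha)\phi_{\underline\sigma}$. Since $w(\lambda_2)=0$,

$$p(x)\le n^{o(1)}e^{-\Phi(y)}\qquad\text{for }y\le CN.\tag{3.12}$$

Let $\mathcal S$ consist of the functions $f=\sum t_\alpha\pi_\alpha p_\alpha/p$ with $\sum t_\alpha\pi_\alpha=0$. Then $Pf=0$ and $\|f\|_\infty\le\max|t_\alpha|$, and $p(1+f)\in\mathcal P$ if $\max|t_\alpha|\le1$. It suffices to prove that $\max|t_\alpha|\le n^{\beta+o(1)}\|f\|$, which also gives $\dim\mathcal S=\nu l-1$.

Write $fp/\chi=e^{b_0x}F_+(y)+e^{-b_0x}F_-(y)$, where $F_\pm$ collects the terms with $\alpha=(j,\pm)$. Separating even and odd parts, we find for $\alpha=(j,\pm)$ that

$$N^{-8}\kappa_\alpha t_\alpha=\int_0^\infty\gamma_jF_\pm\,dy=\pm\int_{\mathbb R}\gamma_j(y)\,\frac{|x|e^{\pm b_0x}}{2\sinh2b_0x}\,\frac{f(x)p(x)}{\chi(x)}\,dx.$$

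The middle factor is bounded by $1/(2b_0)$ in modulus, and $\chi\ge1$. The Cauchy-Schwarz inequality, Lemma 3.2 and (3.12) give the required bound.

If $\nu=1$, take $b=0$, replace the squares by intervals, and omit the second factor of $\chi$. The same argument applies, with $N^{-8}\kappa_jt_j=\frac12\int\gamma_j(y)|x|fp/\chi\,dx$. $\square$

**4. Maximum likelihood and minimax risks.** We first define the tail-corrected MLE. Partition $\mathbb R$ into intervals, called cells, of a common length $\Delta\asymp L^{-5/4}$. Let $p^*=\hat p$ on each cell $I$ with $\int_I\hat p>L/n$, and let $p^*=P_n(I)/\Delta$ on every other cell. Put $\tilde p=p^*/\int p^*$.

**THEOREM 4.1.** *With infima taken over all density estimators $\hat q$,*

$$\inf_{\hat q}\sup_{p\in\mathcal P}E_p\,d^2(\hat q,p)\sim\sup_{p\in\mathcal P}E_p\,d^2(\tilde p,p)\sim\frac\nu{8\tau}\,\frac{\log n}n,\tag{4.1}$$

$$\inf_{\hat q}\sup_{p\in\mathcal P}E_pK(p,\hat q)\sim\sup_{p\in\mathcal P}E_pK(p,\hat p)\sim\frac\nu{4\tau}\,\frac{\log n}n.\tag{4.2}$$

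*Moreover,*

$$\sup_{p\in\mathcal P}E_p\,d^2(\hat p,p)\le\Big(\frac\nu{6\tau}+o(1)\Big)\frac{\log n}n.\tag{4.3}$$

Write $m=\nu L/(2\tau)$, so that the three bounds are $m/(4n)$, $m/(2n)$ and $m/(3n)$. For the upper bounds we split the line into a central interval, where the likelihood is nearly quadratic, and two tails, where its fluctuations are negligible.

Fix $p\in\mathcal P$. Define $B=[x_-,x_+]$ by $P(-\infty,x_-)=P(x_+,\infty)=L^{3/2}/n$. By (2.3)–(2.5), we have $\pm x_\pm\asymp\sqrt L$, and $p\gtrsim L^2/n$ on $B$. For $q\in\mathcal P$ put $f_q=q/p-1$ and $u_q=\log(q/p)$.

Let $M$ be a large constant, fixed in Lemma 4.1. Let $\psi(f)=f/(1+f)$ for $f\ge e^{-M}-1$, and continue $\psi$ down to $f=-1$ along its tangent. Then $\psi$ is bounded, concave and increasing, and $u\mapsto\psi(e^u-1)$ is Lipschitz. Moreover,

$$\psi(f)\ge\frac f{1+f},\qquad\psi(f)^2\lesssim f-\psi(f),\qquad(\sqrt{1+f}-1)^2\le f-\psi(f).$$

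Define
$$D(q)=-P\psi(f_q)=P\{f_q-\psi(f_q)\}\ge d^2(p,q).$$
Let $D_1(q)$ and $D_2(q)$ be the integrals of $f_q-\psi(f_q)$ with respect to $P$ over $B$ and $B^c$. Let $\mathcal N=\{q\in\mathcal P:D(q)\le L^{5/4}/n\}$.

**LEMMA 4.1.** *Uniformly in $q\in\mathcal N$, we have $f_q=o(1)$ wherever $\max(p,q)\gtrsim L^2/n$, and in particular on $B$. If $M$ is large enough, then*

$$\int_B(\sqrt q-\sqrt p)^2=\big(\tfrac14+o(1)\big)D_1(q),\qquad\int_B(f_q-u_q)\,dP=\big(\tfrac12+o(1)\big)D_1(q),$$

$$\int_{B^c}(\sqrt q-\sqrt p)^2\le\int_{B^c}(f_q-u_q)\,dP\le D_2(q).$$

PROOF. At the points in question, $|x|\lesssim\sqrt L$ by (2.4). Suppose that $|u_q(x)|\ge\delta$, with $\delta\le1$. By (2.3), $\log p$ and $\log q$ vary by at most $\delta/4$ on an interval of length $\asymp\delta/\sqrt L$ around $x$. Hence $L^{5/4}/n\ge d^2(p,q)\gtrsim\delta^3L^{3/2}/n$, so $\delta\lesssim L^{-1/12}$. The two identities now follow by Taylor expansion.

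The first inequality on $B^c$ holds pointwise. For the second, note that $(-u_q-M)_+$ vanishes at $x_\pm$. On $B^c$ its derivative is bounded in modulus by $3\lambda_2|x|1\{u_q<-M\}$. Integration by parts and (2.5) give

$$\int_{B^c}(-u_q-M)_+\,dP\le C_0P(B^c\cap\{u_q<-M\}),$$

with $C_0$ free of $M$. Choose $M\ge2$ so that $e^M-1\ge M+C_0$. Then $-\psi(f_q)\ge M+C_0$ where $u_q<-M$, and $-\psi(f_q)=e^{-u_q}-1\ge-u_q$ elsewhere. Thus $-\int_{B^c}u_q\,dP\le-\int_{B^c}\psi(f_q)\,dP$. $\square$

**LEMMA 4.2.** *Let $g_q$ be either $\psi(f_q)$ or $u_q$. Uniformly in $r\ge0$,*

$$E\sup_{q\in\mathcal N}|(P_n-P)g_q1_{B^c}|\lesssim L^{3/4}/n,\tag{4.4}$$

$$E\sup_{q\in\mathcal N,\ D_1(q)\le r}|(P_n-P)g_q1_B|\le(1+o(1))\sqrt{mr/n}+o(1/n).\tag{4.5}$$

PROOF. We have $|g_q(x_\pm)|\le1$, and $|g_q'(x)|\lesssim|x|$ on $B^c$. Put $S(x)=(P_n-P)(x,\infty)$. Integration by parts bounds the contribution of the right tail by $|S(x_+)|+C\int_{x_+}^\infty x|S(x)|\,dx$. By (2.5),
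$$E|S(x)|\le n^{-1}L^{3/4}e^{-\lambda_1(x^2-x_+^2)/8}.$$
The left tail is similar, and (4.4) follows.

Fix $\eta\in(0,1)$. Let $\mathcal V$ and $\mathcal V'$ be given by Theorem 3.1 for $(\beta,\delta)=(\frac12+2\eta,\eta)$ and $(4,1)$ respectively. Every $q\in\mathcal N$ satisfies $q\le2p$ on $B$. With $v,v'$ its two approximations, write on $B$

$$f_q=\frac{v-p}p+\frac{v'-v}p+\frac{q-v'}p.$$

Extend the three terms by zero outside $B$. The first lies in a fixed space of dimension at most $(1+4\eta)m+1$, and its norm is at most $(1+o(1))\sqrt r+O(L^{1/4}n^{-1/2-\eta})$. The second lies in a fixed space of dimension $O(L)$, and its norm is $O(L^{1/4}n^{-1/2-\eta})$. The third is bounded by $n^{-5/2}$.

Over the unit ball of an $s$-dimensional subspace of $L_2(P)$, the expected suprema of $|(P_n-P)f|$ and $|P_n^\circ f|$ are at most $\sqrt{s/n}$, as one sees from an orthonormal basis. Since $\eta$ is arbitrary, the bound (4.5) holds with $f_q$ in place of $g_q$, both for $P_n-P$ and for $P_n^\circ$. Finally, $(g_q-f_q)1_B$ is an $o(1)$-Lipschitz function of $f_q1_B$ that vanishes at zero. Now apply (B). $\square$

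PROOF OF THEOREM 4.1. *Upper bounds for $\hat p$.* The model is convex. Differentiating the log likelihood at $\hat p$ in the direction of $p$ gives $P_n(p/\hat p)\le1$, and so $P_n\psi(f_{\hat p})\ge0$. By concavity, $P_n\psi(f_q)\ge0$ for every $q$ on the segment from $p$ to $\hat p$. For these $q$,

$$D(q)\le(P_n-P)\psi(f_q).\tag{4.6}$$

Let $2m/n\le r\le L^{5/4}/n$. If $D(\hat p)>r$, some $q$ on the segment has $D(q)=r$, and therefore $\sup_{D(q)\le r}|(P_n-P)\psi(f_q)|\ge r$. By Lemma 4.2, this supremum has mean at most $3r/4$. The functions involved are uniformly bounded and have second moments $O(r)$. Thus (A) gives, for some $c>0$,

$$\Pr(D(\hat p)>r)\le e^{-cnr},\qquad2m/n\le r\le L^{5/4}/n.\tag{4.7}$$

Next, fix $\delta>0$ and apply (A), with $t=\sqrt L$, to the suprema in (4.5) for the finitely many radii $r=j\delta m/n$, $1\le j\le2/\delta+1$. Apply Markov's inequality to (4.4). Since $\delta$ is arbitrary, for either choice of $g_q$ we obtain

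$$\sup_{D(q)\le2m/n}\Big\{|(P_n-P)g_q|-\sqrt{mD_1(q)/n}\Big\}\le o_P(m/n).\tag{4.8}$$

Put $Y_j=nD_j(\hat p)/m$. By (4.6)–(4.8),

$$Y_1+Y_2\le\sqrt{Y_1}+o_P(1).\tag{4.9}$$

In particular, $Y_1+Y_2\le1+o_P(1)$. Since $K(p,q)=P(f_q-u_q)$, Lemma 4.1 and (4.9) give, up to $o_P(1)$ terms,

$$\frac nmK(p,\hat p)\le\tfrac12Y_1+Y_2\le\sqrt{Y_1}-\tfrac12Y_1\le\tfrac12,$$

$$\frac nmd^2(\hat p,p)\le\tfrac14Y_1+Y_2\le\sqrt{Y_1}-\tfrac34Y_1\le\tfrac13.$$

On $\{\hat p\in\mathcal N\}$ both losses are at most $D(\hat p)$, and $(n/m)D(\hat p)1\{\hat p\in\mathcal N\}$ is uniformly integrable by (4.7). The complementary event has probability at most $e^{-cL^{5/4}}$. Both losses are always $O(1+a^2)$, by the joint convexity of $K$. We may therefore take expectations. This proves (4.3) and the upper bound in (4.2), and also shows that

$$E\,D(\hat p)1\{\hat p\in\mathcal N\}\le(1+o(1))m/n.\tag{4.10}$$

*Upper bound for $\tilde p$.* Let $\mathcal I$ be the family of cells with $P(I)\le4L^{5/4}/n$. By (2.3) and (2.4), these cells form two half-lines that start at distance $\asymp\sqrt L$ from the origin. On each half-line the mass of a cell is at most $e^{-cL^{-3/4}}$ times that of the preceding one. Summation gives

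$$\sum_{\mathcal I}P(I)\lesssim\frac{L^2}n,\qquad\sum_{\mathcal I}\int_Ix^2p\lesssim\frac{L^3}n,\qquad\sum_{\mathcal I}\min\Big(\frac1n,P(I)\Big)\lesssim\frac{L^{3/4}\log L}n.\tag{4.11}$$

Suppose that $\hat p\in\mathcal N$. On an unmodified cell, $\hat p\gtrsim L^{9/4}/n$ by (2.3) and (2.4), so $f_{\hat p}=o(1)$ by Lemma 4.1. These cells contribute at most $(\frac14+o(1))D(\hat p)$ to $d^2(p^*,p)$.

A modified cell satisfies $\sqrt{P(I)}\le\sqrt{L/n}+d(\hat p,p)$, so it belongs to $\mathcal I$. Since $p$ takes the value $P(I)/\Delta$ somewhere in $I$, the modified cells contribute at most

$$2\sum_{\mathcal I}\big(\sqrt{P_n(I)}-\sqrt{P(I)}\big)^2+2\Delta^2\sum_{\mathcal I}\int_I\big((\sqrt p)'\big)^2.$$

Each term of the first sum has mean at most $\min(1/n,2P(I))$. By (2.3) and (4.11), the whole expression has mean $o(L/n)$.

The first bound in (4.11), applied to $\hat p$, gives $\int p^*\ge1-o(1)$. With $s^2=\int p^*$ we have $d^2(p^*,p)=(s-1)^2+s\,d^2(\tilde p,p)$. Together with (4.7) and (4.10), this yields $Ed^2(\tilde p,p)\le(1+o(1))m/(4n)$.

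*Lower bounds.* Take $p$ and $\mathcal S$ from Theorem 3.2. Let $e_1,\dots,e_s$ be an orthonormal basis of $\mathcal S$, where $s=2\beta m+O(1)$. For $t\in[-\varepsilon,\varepsilon]^s$ with $\varepsilon=L/\sqrt n$, put $f_t=\sum t_je_j$ and $p_t=p(1+f_t)$. By (3.8), $p_t\in\mathcal P$ and $\|f_t\|_\infty\le n^{\beta-1/2+o(1)}$. The Fisher information of the sample for each $t_j$ is therefore $n(1+o(1))$. Give the coordinates independent priors as in (D). Applying (D) to each coordinate, conditionally on the others, we find that every estimator $\hat t$ has Bayes risk

$$E|\hat t-t|^2\ge(1-o(1))s/n.\tag{4.12}$$

Given $\hat q$, let $\hat t_j=2\int(\sqrt{\hat q}-\sqrt p)\sqrt p\,e_j$. The function $2(\sqrt{p_t}-\sqrt p)-f_t\sqrt p$ has Lebesgue $L_2$-norm $O(\|f_t\|_\infty|t|)=o(n^{-1/2})$. Bessel's inequality gives $|\hat t-t|\le2d(\hat q,p_t)+o(n^{-1/2})$. Hence the Bayes risk for $d^2$ is at least $(1-o(1))s/(4n)$.

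For the loss $K$, the Bayes estimator is the posterior mean of the density. This is $p_{\bar t}$, where $\bar t$ is the posterior mean of $t$. Taylor expansion gives $K(p_t,p_{\bar t})=(\frac12+o(1))|t-\bar t|^2$. By (4.12), the Bayes risk is at least $(1-o(1))s/(2n)$. Letting $\beta\uparrow1/2$ completes the proof. $\square$

**5. Maximum likelihood at a fixed density.** The mixtures used in the lower bound change with $n$. At a fixed mixture with a positive mixing density a different constant appears, and no tail correction is needed. Let $\mathsf K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}d\theta$, and put

$$\tau_0=\frac{\pi\,\mathsf K(r)}{\mathsf K(\sqrt{1-r^2})},\qquad r=\frac1{2\rho-1}.\tag{5.1}$$

**THEOREM 5.1.** *Let $a\ge0$ be fixed, and let the true density be $p_0=p_{H_0}\in\mathcal P$. Suppose that $H_0$ is bounded below by a positive multiple of Lebesgue measure on $[-a,a]\times[\underline\sigma,\bar\sigma]$ (on $[\underline\sigma,\bar\sigma]$ if $a=0$). Then, in probability,*

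$$\frac n{\log n}\,d^2(\hat p,p_0)\to\frac\nu{8\tau_0},\qquad\frac n{\log n}\,K(p_0,\hat p)\to\frac\nu{4\tau_0}.$$

The proof uses the following version of the dimension estimates.

**LEMMA 5.1.** *Theorems 3.1 and 3.2 hold with $p=p_0$ and with $\tau_0$ in place of $\tau$, if $O(\log L)$ is added to the dimension in Theorem 3.1.*

PROOF. Use $\tau_0$ in (2.6). The Fourier series of the Jacobi function $\operatorname{dn}$ with complementary modulus $r$ shows that $k(\theta)$ is proportional to $\operatorname{dn}(\mathsf K(\sqrt{1-r^2})\,\theta/\pi)$; see Olver et al. [(2010), (22.11.3)]. Hence $k(\pi)/k(0)=r$. The function $h=k+k(\pi)$ therefore satisfies (2.8), and it solves (2.7) with $T$ replaced by the constant map $T\equiv\pi$. The univalence assertion of Lemma 2.1 holds with the same proof. Rescale so that $J=[h(\pi),h(0)]$.

In the proof of Theorem 3.1 only the bound on (3.5) changes. The assumption on $H_0$ gives $\bar p_0(y)\gtrsim L^{-1}e^{-\lambda_1y}$ for $y\lesssim L$. So $w(\lambda_1)=O(\log L)$, and (3.5) is at most $N+O(\log L)$.

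For the lower bound, note that $\Omega$ lies in the half-plane $\operatorname{Re}\zeta>\lambda_1/2$ and that its boundary lies on the line $\operatorname{Re}\zeta=\lambda_1/2$. Thus $\Omega$ is this half-plane. Take $w(s)=2(1-s/\lambda_1)_+$. Put $U(h(\theta+it))=|t|/\tau_0-1$ in $\Omega$, and $U=W$ elsewhere. The function $U$ attains its minimum at every point of $J$. By the maximum principle in $\Omega\setminus J$, we also have $U\ge1-2\operatorname{Re}\zeta/\lambda_1$, with equality outside $\Omega$. Hence $U$ is subharmonic. The other assertions of Lemma 3.1 are immediate, and Lemma 3.2 follows with $\Phi(y)=\lambda_1y$.

In the proof of Theorem 3.2, the measure $\sum\pi_\alpha H_\alpha$ has Lebesgue density $o(1)$, so it is bounded above by $H_0$. Also (3.12) holds for $p_0$, by (2.4). These are the only properties of $p$ used there. $\square$

PROOF OF THEOREM 5.1. Let $p=p_0$ and $m=\nu L/(2\tau_0)$. By Lemma 5.1, the proofs of (4.7)–(4.9) apply with this $m$. We complement them with a lower bound on the maximized likelihood.

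Fix $\beta\in(0,1/2)$. Let $e=(e_1,\dots,e_s)$ be an orthonormal basis of $\mathcal S$, with $s=2\beta m+O(1)$. By (3.8), $|e|\le C_n$, so $P|e|^4\le sC_n^2=o(n)$. Hence the matrix $P_nee^{\mathsf T}$ differs from the identity by $o_P(1)$ in Frobenius norm.

Put $f=\sum_j(P_ne_j)e_j$. The variable $n\|f\|^2=nP_nf$ has mean $s$ and variance at most $2s+P|e|^4/n$, so it equals $(1+o_P(1))s$. By (3.8), $\|f\|_\infty=o_P(1)$, and $p_0(1+f)\in\mathcal P$ with probability tending to one. On that event,

$$P_nu_{\hat p}\ge P_n\log(1+f)=P_nf-\big(\tfrac12+o_P(1)\big)P_nf^2=(\beta+o_P(1))\frac mn.$$

On the other hand, (4.8) and Lemma 4.1 give

$$P_nu_{\hat p}=(P_n-P)u_{\hat p}-K(p_0,\hat p)\le\big(\sqrt{Y_1}-\tfrac12Y_1+o_P(1)\big)\frac mn.$$

Thus $(\sqrt{Y_1}-1)^2\le1-2\beta+o_P(1)$ for every $\beta<1/2$, and $Y_1\to1$ in probability. Then (4.9) gives $Y_2\to0$, and the theorem follows from Lemma 4.1. $\square$

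**6. Consequences.** Ghosal and van der Vaart (2001) also consider the model in which $H=F\times G$ is a product measure. It contains the scale mixtures and is contained in $\mathcal P$. The two cases of Theorem 4.1 therefore give its optimal rate.

**COROLLARY 6.1.** *For fixed $a>0$, the minimax squared Hellinger risk $R_n$ of the product model satisfies*

$$\frac1{8\tau}\le\liminf_{n\to\infty}\frac{nR_n}{\log n}\le\limsup_{n\to\infty}\frac{nR_n}{\log n}\le\frac1{4\tau}.$$

Thus dependence between location and scale increases the minimax risk asymptotically by at most a factor of two.

**REMARK 6.1.** Take $r$ in (4.7) to be a large multiple of $L/n$ and apply the Borel-Cantelli lemma. It follows that $d(\hat p,p_0)=O(\sqrt{(\log n)/n})$ almost surely for every $p_0$ in the model. By Theorem 5.1, this rate cannot be improved in general.

**REMARK 6.2.** We always have $\tau<\tau_0$, so the limits in Theorem 5.1 are strictly smaller than the minimax constants. Indeed, by (2.7),
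$$h-\tfrac12h(\pi)=k+\tfrac12k\star(h\circ T-h(\pi)),$$
where $h\circ T-h(\pi)$ is nonnegative and not identically zero. Since $k$ is strictly decreasing on $[0,\pi]$, the ratio of the values at $0$ and $\pi$ gives $2\rho-1<k(0)/k(\pi)$. The parameter $\tau$ and the ratio $k(\pi)/k(0)$ are related as $\tau_0$ and $r$ are in (5.1), and that relation is increasing.

## APPENDIX

**LEMMA A.1.** *Let $f$ be continuous, even, periodic and nonincreasing on $[0,\pi]$, and let $\alpha,\alpha'\ge0$. Then $F=k\star f+\alpha k-\alpha'k(\cdot-\pi)$ satisfies $\operatorname{Re}F'\le0$ on $\mathcal R$. The inequality is strict if $\alpha>0$.*

PROOF. The function $F$ is a locally uniform limit of functions $k\star f_j$, with $f_j$ Lipschitz and otherwise as in the statement. For the weak inequality we may therefore assume that $\alpha=\alpha'=0$ and that $u=\operatorname{Re}F$ has continuous boundary values $f$.

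Fix $\theta\in(0,\pi)$. On the rectangle $0\le s\le\pi$, $|t|\le\tau$, the harmonic function $u(\theta-s+it)-u(\theta+s+it)$ vanishes for $s=0$ and $s=\pi$. It is nonnegative for $t=\pm\tau$, because $\cos(\theta-s)\ge\cos(\theta+s)$. So it is nonnegative throughout, and $s\downarrow0$ gives $\operatorname{Re}F'\le0$.

If equality holds at a point of $\mathcal R$, then $F'$ is an imaginary constant by the maximum principle. Since $F'$ is real on the real axis, $F$ is constant. This is impossible when $\alpha>0$, for then $\operatorname{Re}F$ is unbounded near $i\tau$. $\square$

PROOF OF LEMMA 2.1. By Lemma A.1, the iteration of (2.7) started at $k$ produces positive functions that are nonincreasing on $[0,\pi]$. So $h$ and $h\circ T$ are nonincreasing there, and $h\ge k$. A further application of Lemma A.1 gives $\operatorname{Re}h'<0$ on $\mathcal R$.

Since $h$ is even and periodic, $\Lambda$ is well defined and holomorphic. Integrating $h'$ along segments shows that $h$ is injective on the convex set $\mathcal R$, and that $\operatorname{Im}h$ has the sign of $-t$ there, as does $\operatorname{Im}\cos\omega$. Thus $\Lambda$ maps the upper and lower halves of $\mathcal E$ injectively into the upper and lower half-planes. This forces $\Lambda$ to be real, with $\Lambda'>0$, on $\mathcal E\cap\mathbb R$. Hence $\Lambda$ is univalent.

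By the contraction property, $h(0)/h(\pi)$ is continuous in $\tau$. As $\tau\to\infty$, we have $k\to1$ and $h\to2$ uniformly on the real line, so the ratio tends to one. As $\tau\to0$, we have $h(0)\ge k(0)\to\infty$. Also $h\circ T\le h(\pi/2)$, so (2.7) gives $h(\pi)\le h(\pi/2)\le2k(\pi/2)\to0$. The ratio therefore takes every value in $(1,\infty)$. $\square$

**LEMMA A.2.** *Let $U$ be continuous on $\bar{\mathcal E}$, subharmonic on $\mathcal E$ and harmonic on $\mathcal E\setminus[-1,1]$. Its Riesz measure $\mu$ satisfies*

$$\tau\,\mu[-1,1]=\langle U(\cos(\cdot+i\tau))\rangle-\langle U(\cos(\cdot))\rangle.$$

PROOF. Write $U(\xi)=V(\xi)+\int\log|\xi-s|\,d\mu(s)$, with $V$ harmonic on $\mathcal E$. The mean of $V(\cos(\theta+it))$ over $\theta$ is affine and even in $t$, hence constant. For $s\in[-1,1]$ and $t>0$, the mean of $\log|\cos(\theta+it)-s|$ is $t-\log2$, by Jensen's formula. So the mean of $U(\cos(\theta+it))$ is affine in $t\in(0,\tau)$, with slope $\mu[-1,1]$. The result follows by continuity. $\square$

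## REFERENCES

- BERNDTSSON, B. and ORTEGA-CERDÀ, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* **464** 109–128.
- BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.
- CHEN, J. and WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- FISHER, S. D. and MICCHELLI, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* **47** 789–801.
- GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.
- GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59–79.
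- HAN, Y., SHETTY, A. and SHKROB, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
- HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.
- HUNDRIESER and MANOLE (2026). Preprint, as cited in Wang and Li (2026).
- KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.
- LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.
- OLVER, F. W. J., LOZIER, D. W., BOISVERT, R. F. and CLARK, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press.
- POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.
- SAHA, S. and GUNTUBOYINA, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.
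- VAN DE GEER, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Statist.* **6** 293–310.
- WANG, X. and LI, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
- WIDOM, H. (1972). Rational approximation and $n$-dimensional diameter. *J. Approx. Theory* **5** 343–361.
- ZHANG, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.
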